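\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{conditions}{Regularity Conditions}[section]

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}

\title{Stateful Policy Gradients from a Single Bellman Backup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stateful Policy Gradient Theorem of Al-Hafez, Zhao, Peters and Tateo justifies training a policy with memory by actor-critic methods, without backpropagation through time. Its original proof differentiates the Bellman equation and unrolls it infinitely often. The shorter known arguments combine an exact perturbation formula with a separate stability estimate. We give a proof that consists of one identity and one inequality. The claimed first-order expansion of the value function is almost fixed by one backup of the perturbed policy, so by contraction it is correct. The proof establishes the existence of the gradient together with its formula, needs weaker hypotheses than the original, and quotes no result on policy gradients or operator perturbation. The same argument gives the partially observable version, and the deterministic version when the critic is continuously differentiable.
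\end{abstract}

\section{Introduction}

A policy with an internal state can remember what it no longer observes. \citet{alhafez2023} train such a policy by sampling its next internal state together with its action and letting a critic evaluate both. Their central result, the Stateful Policy Gradient Theorem (their Theorem~2.2), expresses the gradient of the return through this critic and the occupancy measure.

Once the internal state is counted as part of the state, and its update as part of the action, the statement becomes the policy gradient theorem of \citet{sutton1999} on continuous spaces. This relabelling leaves the real difficulty in place: a change of parameters acts at infinitely many time steps at once. Existing proofs deal with this by differentiating an infinite-horizon object, or by first controlling how such an object moves with the parameters and then passing to a limit.

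In this paper, we start from the answer and check it. The claimed gradient is the expected return of a vector-valued reward. Let $G$ be the value function of that reward and $V$ the ordinary value function. If the parameters move by $h$, the new value function ought to be $V+h\cdot G$ up to $o(|h|)$. One Bellman backup of the new policy moves this guess by only $o(|h|)$, and a function that a contraction barely moves is close to its fixed point. This is the entire proof; it is written out in Appendix~\ref{app:main}. Section~\ref{sec:comparison} identifies the steps of the earlier proofs that it removes.

\medskip
\noindent\textbf{Related Work.}
Treating memory updates as actions is an old idea \citep{peshkin1999,zhang2016}, and gradient formulas for policies with an internal state now extend to non-Markovian environments \citep{kar2026}. We know four ways to prove the policy gradient theorem. The first unrolls the differentiated Bellman equation \citep{sutton1999,silver2014,alhafez2023}. The second uses likelihood ratios of trajectories \citep{williams1992}. The third takes a limit in the performance difference lemma of \citet{kakade2002}; see \citet{bhandari2019}, \citet{zhao2023} for continuous time, and \citet[Lemma~16]{brukhim2021} for the error estimate. The fourth perturbs the inverse of the linear operator in the Bellman equation \citep{rhee2017,muller2021,gupta2026}. The last two are the shortest we know and the closest to ours.

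Our ingredients also come from earlier work. The function $G$ is the state-value form of the \emph{gradient critic} of \citet{tosatto2022}, who obtain its Bellman equation by differentiating that of $Q$. We argue in the opposite direction. A uniform expansion of the policy, like our Assumption~\ref{as:policy}, is the starting point of \citet{chen2026} for softmax policies. Bounding the distance to a fixed point by the residual is the classical error estimate of Banach's theorem, and the differentiability of the fixed point of a smooth family of contractions is classical too \citep{schecter}. Our contribution is only the arrangement of these ideas into a shorter proof. We have not seen it elsewhere, although for a theorem so widely taught we cannot exclude that it has been noticed.

\section{Stateful Policy Gradients by Verification}

\noindent\textbf{Preliminaries.}
Let $\cS$, $\cA$ and $\cZ$ be measurable spaces of states, actions and internal states. The environment has transition kernel $P(ds'|s,a)$, reward $r(s,a)$ and discount factor $\gamma\in[0,1)$. We abbreviate
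\[
x=(s,z)\in\cX=\cS\times\cZ,\qquad u=(a,z')\in\cU=\cA\times\cZ .
\]
A stateful policy is a probability density $\pi_\theta(u|x)$ with respect to a $\sigma$-finite measure $du=da\,dz'$, where $\theta$ ranges over an open subset of $\R^d$. From $x$, the process draws $u\sim\pi_\theta(\cdot|x)$ and $s'\sim P(\cdot|s,a)$, and moves to $(s',z')$. The initial pair $x_0$ has an arbitrary law $\iota$, and the occupancy measure is $\rho_\theta=\sum_{t\ge0}\gamma^t\Pr_\theta\{x_t\in\cdot\,\}$. All functions are measurable, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the supremum norm.

The environment and the policy each average bounded functions:
\[
KF(x,u)=\int_\cS F(s',z')\,P(ds'|s,a),\qquad
\Pi_\theta f(x)=\int_\cU\pi_\theta(u|x)\,f(x,u)\,du .
\]
The \emph{discounted sum} of a bounded scalar or vector function $f$ on $\cX$ is the uniformly convergent series $F=\sum_{t\ge0}\gamma^t(\Pi_\theta K)^tf$, that is, $F(x)=\mathbb{E}_\theta[\sum_t\gamma^tf(x_t)\mid x_0=x]$. It is bounded and satisfies
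\begin{equation}\label{eq:sum}
F=f+\gamma\,\Pi_\theta KF,\qquad \int F\,d\iota=\int f\,d\rho_\theta .
\end{equation}
The first equation splits off the term $t=0$, and the second restates the definition of $\rho_\theta$.

For bounded $r$, the value function $V_\theta$ is the discounted sum of $\Pi_\theta r$, the critic is $Q_\theta=r+\gamma KV_\theta$, and the return is $\cJ(\theta)=\int V_\theta\,d\iota$. The Bellman backup is $T_\theta F=\Pi_\theta(r+\gamma KF)$. By \eqref{eq:sum}, and because averaging does not increase the supremum norm,
\begin{equation}\label{eq:bellman}
V_\theta=\Pi_\theta Q_\theta=T_\theta V_\theta,\qquad \|T_\theta F-T_\theta F'\|\le\gamma\|F-F'\| .
\end{equation}

\subsection{Policy Gradient of Stochastic Stateful Policies}

Fix the parameter $\theta$ at which the gradient is taken. We make two assumptions.

\begin{assumption}\label{as:reward}
The reward $r$ is bounded.
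\end{assumption}

\begin{assumption}\label{as:policy}
The policy is differentiable at $\theta$ in $L^1(du)$, uniformly in $x$. That is, there is an $\R^d$-valued function $\nabla\pi_\theta(u|x)$ such that $\kappa:=\sup_x\int|\nabla\pi_\theta(u|x)|\,du$ is finite and
\[
\omega(h):=\sup_x\int_\cU\bigl|\pi_{\theta+h}(u|x)-\pi_\theta(u|x)-h\cdot\nabla\pi_\theta(u|x)\bigr|\,du=o(|h|)\qquad\text{as }h\to0 .
\]
\end{assumption}

Both hold, with the ordinary gradient, under the continuity and compactness hypotheses of \citet{alhafez2023}; we check this at the start of Appendix~\ref{app:proofs}. They also allow Gaussian policies on unbounded spaces (Appendix~\ref{app:examples}), and they place no condition on $P$ or $\iota$. In particular, deterministic dynamics and a fixed initial internal state are covered.

\begin{theorem}\label{th:main}\textbf{\upshape(Stateful Policy Gradient Theorem)}
Under Assumptions~\ref{as:reward} and~\ref{as:policy}, the return $\cJ$ is differentiable at $\theta$, and
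\[
\nabla\cJ(\theta)=\int_{\cS\times\cZ}\rho_\theta(ds,dz)\int_\cA\int_\cZ\nabla\pi_\theta(a,z'|s,z)\,Q_\theta(s,z,a,z')\,dz'\,da .
\]
\end{theorem}

If $\iota$ and $P$ have densities, then so does $\rho_\theta$, and writing $\rho_\theta(ds,dz)=\rho_\theta(s,z)\,dz\,ds$ gives exactly the original formula. Appendix~\ref{app:main} contains the proof, which shows somewhat more.

\medskip
\noindent\textbf{To first order, changing the policy is the same as changing the reward.}
Let $g=\int\nabla\pi_\theta\,Q_\theta\,du$. The value of $\pi_{\theta+h}$ under the reward $r$ equals the value of $\pi_\theta$ under the reward $r+h\cdot g$, up to an error $o(|h|)$ that is uniform over all starting points.

\subsection{The Deterministic Case}

For a deterministic policy $\mu_\theta=(\mu^a_\theta,\mu^z_\theta):\cX\to\cU$, put $\Pi_\theta f(x)=f(x,\mu_\theta(x))$. The preliminaries are unchanged, and the same verification gives the formula of Theorem~2.3 of \citet{alhafez2023}.

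\begin{theorem}\label{th:det}\textbf{\upshape(Stateful Deterministic Policy Gradient Theorem)}
Under Regularity Conditions~\ref{cond:det}, the return $\cJ$ is differentiable at $\theta$, and
\[
\nabla\cJ(\theta)=\int_\cX\Bigl(\nabla_\theta\mu^a_\theta(x)\,\nabla_aQ_\theta(x,u)+\nabla_\theta\mu^z_\theta(x)\,\nabla_{z'}Q_\theta(x,u)\Bigr)\Big|_{u=\mu_\theta(x)}\,\rho_\theta(dx).
\]
\end{theorem}

See Appendix~\ref{app:det} for the proof. The conditions ask that the derivatives of $Q_\theta$ in this formula exist and are continuous. This requirement is not listed in the original, but smoothness of the model and the policy does not even guarantee that $\nabla_{z'}Q_\theta$ exists (Appendix~\ref{app:examples}).

\subsection{The Partially Observable Case}

Suppose now that a stochastic policy sees an observation $o\sim O(\cdot|s)$ in place of $s$. Averaging over $o$ yields the formula with a privileged critic from Section~2.4 of \citet{alhafez2023}.

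\begin{corollary}\label{cor:po}
If $r$ is bounded and $\pi_\theta(u|o,z)$ satisfies Assumption~\ref{as:policy} with $(o,z)$ in place of $x$, then $\cJ$ is differentiable at $\theta$, and
\[
\nabla\cJ(\theta)=\int_{\cS\times\cZ}\rho_\theta(ds,dz)\int O(do|s)\int_\cU\nabla\pi_\theta(u|o,z)\,Q_\theta(s,z,u)\,du .
\]
\end{corollary}

The details are in Appendix~\ref{app:po}.

\section{Comparison of the Proofs}\label{sec:comparison}

We compare complete proofs, counting the lemmas each one needs beyond \eqref{eq:sum}, \eqref{eq:bellman} and the regularity of the policy.

\medskip
\noindent\textbf{Unrolling and likelihood ratios.}
Unrolling must first show that $V_\theta$ has a bounded derivative in $\theta$. Existence of this derivative is asserted without proof in the original argument, and it is most of the theorem. One then differentiates under the integrals, iterates, and discards the remainder. The likelihood ratio proof must differentiate an expectation over infinite trajectories, remove the rewards that precede each score, and condition to recover $Q_\theta$. We need none of these steps.

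\medskip
\noindent\textbf{Performance difference and operator inversion.}
The first of these routes proves, by telescoping,
\[
\cJ(\theta+h)-\cJ(\theta)=\int(\Pi_{\theta+h}-\Pi_\theta)Q_\theta\,d\rho_{\theta+h}.
\]
It then proves $\rho_{\theta+h}\to\rho_\theta$ (or $Q_{\theta+h}\to Q_\theta$, if the two policies exchange roles), and finally takes the limit. The second route writes $V_\theta=(I-\gamma\Pi_\theta K)^{-1}\Pi_\theta r$. It differentiates the inverse, using the resolvent identity and the continuity of inversion, and applies the product rule. Both routes thus have three parts: an exact difference formula, a stability estimate, and a limit that combines them. The standard treatment of contractions with a parameter likewise proves stability before differentiability \citep{schecter}.

\medskip
\noindent\textbf{Verification.}
The usual short proof of stability computes the residual $T_{\theta+h}W-W$ at $W=V_\theta$ and applies the contraction property. Our whole proof is this one step, carried out at $W=V_\theta+h\cdot G$. The residual then has two terms instead of one, and the other two parts of the argument disappear. The perturbed occupancy measure never occurs, and all we use about $V_{\theta+h}$ is that it is a bounded fixed point of $T_{\theta+h}$.

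Because the backup is applied only to the guess, the argument also extends to deterministic policies. Operator inversion in the supremum norm does not: two different deterministic memory updates give mutually singular transitions, so their operators are at distance $2$ however small $h$ is.

\section{Conclusions}

The Stateful Policy Gradient Theorem follows from applying one Bellman backup to the expansion it predicts. No prior knowledge of how the value function or the occupancy measure depends on the parameters is required, and the same computation serves stochastic, deterministic and partially observing policies. Like the original theorem, our result concerns bounded rewards and a discount factor below one. For unbounded rewards we refer to the weighted-norm theories of \citet{rhee2017} and \citet{gupta2026}.

\begin{thebibliography}{99}

\bibitem[Al-Hafez et~al.(2023)]{alhafez2023}
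F.~Al-Hafez, G.~Zhao, J.~Peters, and D.~Tateo.
Time-efficient reinforcement learning with stochastic stateful policies.
arXiv:2311.04082, 2023.

\bibitem[Bhandari \& Russo(2019)]{bhandari2019}
J.~Bhandari and D.~Russo.
Global optimality guarantees for policy gradient methods.
arXiv:1906.01786, 2019.

\bibitem[Brukhim et~al.(2021)]{brukhim2021}
N.~Brukhim, E.~Hazan, and K.~Singh.
A boosting approach to reinforcement learning.
arXiv:2108.09767, 2021.

\bibitem[Cai et~al.(2018)]{cai2018}
Q.~Cai, L.~Pan, and P.~Tang.
Deterministic policy gradients with general state transitions.
arXiv:1807.03708, 2018.

\bibitem[Chen et~al.(2026)]{chen2026}
Z.~Chen, D.~\v{S}i\v{s}ka, and L.~Szpruch.
Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs.
arXiv:2605.24939, 2026.

\bibitem[Gupta \& Mahajan(2026)]{gupta2026}
A.~Gupta and A.~Mahajan.
Operator-theoretic foundations and policy gradient methods for general MDPs with unbounded costs.
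arXiv:2603.17875, 2026.

\bibitem[Harder \& Peitz(2024)]{harder2024}
H.~Harder and S.~Peitz.
On the continuity and smoothness of the value function in reinforcement learning and optimal control.
arXiv:2403.14432, 2024.

\bibitem[Hardy(1916)]{hardy1916}
G.~H. Hardy.
Weierstrass's non-differentiable function.
\emph{Transactions of the American Mathematical Society}, 17:301--325, 1916.

\bibitem[Kakade \& Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}, 2002.

\bibitem[Kar et~al.(2026)]{kar2026}
A.~Kar, S.~Chandak, R.~Singh, S.~Sinhahajari, E.~Moulines, S.~Bhatnagar, and N.~Bambos.
Policy gradient methods for non-Markovian reinforcement learning.
arXiv:2605.10816, 2026.

\bibitem[M\"uller \& Mont\'ufar(2021)]{muller2021}
J.~M\"uller and G.~Mont\'ufar.
The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs.
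arXiv:2110.07409, 2021.

\bibitem[Peshkin et~al.(1999)]{peshkin1999}
L.~Peshkin, N.~Meuleau, and L.~P. Kaelbling.
Learning policies with external memory.
In \emph{International Conference on Machine Learning}, 1999.

\bibitem[Rhee \& Glynn(2017)]{rhee2017}
C.-H. Rhee and P.~Glynn.
Lyapunov conditions for differentiability of Markov chain expectations: the absolutely continuous case.
arXiv:1707.03870, 2017.

\bibitem[Schecter(n.d.)]{schecter}
S.~Schecter.
Contraction mapping theorem with parameters.
Lecture notes.

\bibitem[Silver et~al.(2014)]{silver2014}
D.~Silver, G.~Lever, N.~Heess, T.~Degris, D.~Wierstra, and M.~Riedmiller.
Deterministic policy gradient algorithms.
In \emph{International Conference on Machine Learning}, 2014.

\bibitem[Sutton et~al.(1999)]{sutton1999}
R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour.
Policy gradient methods for reinforcement learning with function approximation.
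In \emph{Advances in Neural Information Processing Systems 12}, 1999.

\bibitem[Tosatto et~al.(2022)]{tosatto2022}
S.~Tosatto, A.~Patterson, M.~White, and A.~R. Mahmood.
A temporal-difference approach to policy gradient estimation.
In \emph{International Conference on Machine Learning}, 2022. arXiv:2202.02396.

\bibitem[Williams(1992)]{williams1992}
R.~J. Williams.
Simple statistical gradient-following algorithms for connectionist reinforcement learning.
\emph{Machine Learning}, 8:229--256, 1992.

\bibitem[Zhang et~al.(2016)]{zhang2016}
M.~Zhang, Z.~McCarthy, C.~Finn, S.~Levine, and P.~Abbeel.
Learning deep neural network policies with continuous memory states.
In \emph{IEEE International Conference on Robotics and Automation}, 2016.

\bibitem[Zhao et~al.(2023)]{zhao2023}
H.~Zhao, W.~Tang, and D.~D. Yao.
Policy optimization for continuous reinforcement learning.
arXiv:2305.18901, 2023.

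\end{thebibliography}

\appendix
\section{Proofs of Theorems}\label{app:proofs}

The hypotheses of \citet{alhafez2023} include the following. Continuity is part of their Regularity Conditions~A.1, and compactness is invoked in their Appendix~A.3.

\begin{conditions}\label{cond:stoch}
The spaces $\cS$, $\cA$, $\cZ$ are compact subsets of Euclidean spaces, $du$ is Lebesgue measure, and $r$, $\pi_\theta$, $\nabla_\theta\pi_\theta$ are jointly continuous in their arguments and in $\theta$.
\end{conditions}

These imply Assumptions~\ref{as:reward} and~\ref{as:policy}. Indeed, $r$ is bounded and $\cU$ has finite volume. For a small closed ball $B$ around $\theta$, the gradient $\nabla\pi$ is bounded and uniformly continuous on $B\times\cX\times\cU$. Hence $\kappa<\infty$, and the mean value theorem gives
\[
\omega(h)\le\operatorname{vol}(\cU)\,|h|\sup_{|k|\le|h|}\|\nabla\pi_{\theta+k}-\nabla\pi_\theta\|=o(|h|).
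\]
The next conditions are used only for Theorem~\ref{th:det}.

\begin{conditions}\label{cond:det}
The spaces $\cS$, $\cA$, $\cZ$ are compact subsets of Euclidean spaces, and $P$ has a Lebesgue density. This density, $r$, $\mu_\theta$ and $\nabla_\theta\mu_\theta$ are jointly continuous in their arguments and in $\theta$. At the parameter under consideration, $Q_\theta(x,u)$ extends to $u$ in an open neighbourhood of $\cU$, with $\nabla_uQ_\theta$ continuous in $(x,u)$.
\end{conditions}

\subsection{Stateful Policy Gradient Theorem}\label{app:main}

\begin{proof}
Let $g(x)=\int\nabla\pi_\theta(u|x)\,Q_\theta(x,u)\,du$, which is bounded by $\kappa\|Q_\theta\|$, and let $G$ be its discounted sum under $\pi_\theta$. Put $W=V_\theta+h\cdot G$. By \eqref{eq:sum}, \eqref{eq:bellman} and the definition of $Q_\theta$,
\[
W=\Pi_\theta\bigl(Q_\theta+\gamma\,h\cdot KG\bigr)+h\cdot g,
\qquad
T_{\theta+h}W=\Pi_{\theta+h}\bigl(Q_\theta+\gamma\,h\cdot KG\bigr).
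\]
Subtracting,
\begin{equation}\label{eq:residual}
T_{\theta+h}W-W=\int_\cU(\pi_{\theta+h}-\pi_\theta-h\cdot\nabla\pi_\theta)\,Q_\theta\,du+\gamma\int_\cU(\pi_{\theta+h}-\pi_\theta)\,h\cdot KG\,du .
\end{equation}
In absolute value, the first integral is at most $\omega(h)\|Q_\theta\|$ and the second is at most $(\kappa|h|+\omega(h))\,|h|\,\|G\|$. Both bounds are $o(|h|)$. Since $V_{\theta+h}$ is fixed by the $\gamma$-contraction $T_{\theta+h}$,
\begin{equation}\label{eq:contract}
\|V_{\theta+h}-W\|\le\gamma\|V_{\theta+h}-W\|+\|T_{\theta+h}W-W\| ,
\end{equation}
and therefore $\|V_{\theta+h}-W\|=o(|h|)$. Integrating against $\iota$ and using \eqref{eq:sum},
\[
\cJ(\theta+h)=\cJ(\theta)+h\cdot\int g\,d\rho_\theta+o(|h|).\qedhere
\]
\end{proof}

\subsection{Stateful Deterministic Policy Gradient Theorem}\label{app:det}

\begin{proof}
Let $g(x)=\nabla_\theta\mu_\theta(x)\,\nabla_uQ_\theta(x,\mu_\theta(x))$ be the integrand in the theorem, $G$ its discounted sum under $\mu_\theta$, and $W=V_\theta+h\cdot G$. The same subtraction as before gives
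\begin{align*}
(T_{\theta+h}W-W)(x)={}&\bigl[Q_\theta(x,\mu_{\theta+h}(x))-Q_\theta(x,\mu_\theta(x))-h\cdot g(x)\bigr]\\
&+\gamma\,h\cdot\bigl[KG(x,\mu_{\theta+h}(x))-KG(x,\mu_\theta(x))\bigr].
\end{align*}
The gradient of $h\mapsto Q_\theta(x,\mu_{\theta+h}(x))$ is continuous in $(h,x)$ and equals $g(x)$ at $h=0$. By compactness and the mean value theorem, the first bracket is $o(|h|)$ uniformly in $x$.

The function $g$ is continuous, and both $K$ and $\Pi_\theta$ preserve continuity. Thus $G$, a uniformly convergent series of continuous functions, is continuous, and so is $KG$. By compactness, the second bracket tends to zero uniformly in $x$. Hence $\|T_{\theta+h}W-W\|=o(|h|)$, and we conclude by \eqref{eq:contract} and integration against $\iota$.
\end{proof}

\subsection{Partially Observable Environments}\label{app:po}

\begin{proof}
Given $x=(s,z)$, the pair $u$ has density $\bar\pi_\theta(u|x)=\int\pi_\theta(u|o,z)\,O(do|s)$. The observation affects neither $P$ nor $r$, so $\cJ$, $Q_\theta$ and $\rho_\theta$ are those of the policy $\bar\pi_\theta$. By the triangle inequality and Tonelli's theorem, $\bar\pi_\theta$ satisfies Assumption~\ref{as:policy} with
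\[
\nabla\bar\pi_\theta(u|x)=\int\nabla\pi_\theta(u|o,z)\,O(do|s),
\]
and with $\kappa$ and $\omega$ no larger than those of $\pi_\theta$. (For each $x$ this integral exists for almost every $u$, and we set it to zero elsewhere.) Theorem~\ref{th:main} and Fubini's theorem give the formula.
\end{proof}

\section{Examples on the Assumptions}\label{app:examples}

None of the proofs above depends on this appendix.

\medskip
\noindent\textbf{Gaussian policies.}
Let $\cU$ be a Euclidean space and $\pi_\theta(u|x)=\varphi(u-m_\theta(x))$, where $\varphi$ is a fixed nondegenerate Gaussian density. Suppose that $m$ is twice continuously differentiable in the parameter, with both derivatives bounded near $\theta$ uniformly in $x$. Since $\nabla\varphi$ and $\nabla^2\varphi$ are integrable, the chain rule bounds the first two parameter derivatives of $\pi$ in $L^1(du)$, with the same uniformity. So $\kappa<\infty$, and Taylor's formula with integral remainder gives $\omega(h)=O(|h|^2)$.

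\medskip
\noindent\textbf{Compactness cannot simply be dropped.}
Let $\cS=\cA=\R$, $\cZ=[0,1]$ and $r(s,a)=\cos a$. Draw every state from the standard Cauchy distribution and every internal state uniformly, independently of the past, and let $a\sim\mathcal N(\theta s,1)$. The continuity and boundedness conditions listed by \citet{alhafez2023} hold. However, the Gaussian and Cauchy characteristic functions give
\[
\cJ(\theta)=\frac{e^{-1/2}\,e^{-|\theta|}}{1-\gamma},
\]
which is not differentiable at $0$. On unbounded spaces, some substitute for compactness, such as Assumption~\ref{as:policy}, is therefore needed.

\medskip
\noindent\textbf{The critic of a smooth deterministic policy can be rough.}
Let $\cS=[0,1]$ and $\cA=\cZ=[-1,1]$, with uniform $P$ and $\iota$, reward $r(s,a)=a$, and policy $\mu_\theta(s,z)=(\theta z,\,2z^2-1)$ for $\theta\in(0,1)$. The memory update sends $\cos\phi$ to $\cos2\phi$, so
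\[
Q_\theta(s,z,a,\cos\phi)=a+\gamma\theta\sum_{t\ge0}\gamma^t\cos(2^t\phi).
\]
\citet{hardy1916} proved that $\sum_t\alpha^t\cos(\beta^t\phi)$ has no finite derivative at any point when $0<\alpha<1$ and $\alpha\beta\ge1$. Thus, for $\gamma\ge1/2$, the derivative $\nabla_{z'}Q_\theta$ exists nowhere in $(-1,1)$. The corresponding issue for deterministic environments is studied by \citet{cai2018} and \citet{harder2024}; here it arises from the memory of the policy alone.

\end{document}
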